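# Short Convergence Proofs for Inexact Over-relaxed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Pan (2025) give a linear and a sublinear convergence bound for the over-relaxed alternating direction method of multipliers (ADMM) with inexactly solved subproblems. Each bound assumes that a $4\times4$ linear matrix inequality (LMI) is feasible. We give short, self-contained proofs of both, under the same hypotheses, for every feasible point, and with smaller error constants. The linear bound follows by splitting an inexact step into three pieces, substituting each into the LMI, and applying the triangle inequality. The sublinear bound follows by using one elementary estimate twice. Neither proof needs perturbed optimality conditions, $\epsilon$-subdifferentials or an implicit recursion. We also show that the second LMI is feasible exactly when the relaxation parameter lies in $(0,2)$, which corrects a claim in that paper.

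**Keywords:** Over-relaxed ADMM; Inexact Subproblems; Linear Matrix Inequalities

## 1. Introduction

ADMM is a standard method for structured and distributed convex optimization (Boyd et al., 2011). It applies to problems

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c,\tag{1}$$

with $A\in\mathbb R^{p\times p}$, $B\in\mathbb R^{p\times q}$ and $c\in\mathbb R^p$. Given a penalty $\rho>0$ and a relaxation parameter $\alpha$, its over-relaxed form (Eckstein and Bertsekas, 1992) starts from any $z_0,u_0$ and iterates

$$x_{k+1}\approx\operatorname*{argmin}_x\ f(x)+\tfrac\rho2\|Ax+Bz_k-c-u_k\|^2,\tag{2a}$$

$$z_{k+1}\approx\operatorname*{argmin}_z\ g(z)+\tfrac\rho2\|\alpha Ax_{k+1}-(1-\alpha)Bz_k+Bz-\alpha c-u_k\|^2,\tag{2b}$$

$$u_{k+1}=u_k-\big(\alpha Ax_{k+1}-(1-\alpha)Bz_k+Bz_{k+1}-\alpha c\big).\tag{2c}$$

The subproblems often need an iterative solver. Accordingly, the sign $\approx$ means that the objective exceeds its minimum by at most $\epsilon_{k+1}$ in (2a) and by at most $\delta_{k+1}$ in (2b).

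The two main results of Zhou and Pan (2025) quantify the effect of these errors. Their Theorem 7 gives a linear rate when $f$ is strongly convex, and their Theorem 9 gives an $O(1/T)$ rate when $f$ is only convex. This paper gives simpler proofs of both. The starting point is that the assumed LMI applies to *all* vectors satisfying two linear equations, whether or not they come from the algorithm. In particular, it applies to the errors themselves.

### 1.1. Related Work

Lessard et al. (2016) and Hu and Lessard (2017) developed the use of small LMIs to certify convergence rates. For exact ADMM with strongly convex $f$, the LMI is due to Nishihara et al. (2015), and França and Bento (2016) solved it explicitly. The first of our three substitutions is the argument of Nishihara et al. For convex $f$, ergodic rates for the exact method appear in He and Yuan (2012) and Fang et al. (2015).

The closest work is Zhou and Pan (2025), and we know of no other proof of their two bounds. We describe their argument from their main text, as we did not have access to its appendix. It has three stages.

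- The tolerances are converted into error vectors in the optimality conditions (their Lemma 3).
- These vectors are carried through a supply rate, and the cross terms are estimated (their Lemmas 4 and 8).
- The resulting recursion, whose error term involves the unknown next state, is solved.

Schmidt et al. (2011) and Rasch and Chambolle (2020) follow a similar plan for other algorithms, using $\epsilon$-subdifferentials and an auxiliary lemma on sequences. Our linear proof needs none of the three stages. Our sublinear proof drops the first and third and keeps one short estimate in place of the second.

Comparing an inexact step with an exact one is a classical idea (Rockafellar, 1976; Eckstein and Bertsekas, 1992). Combined with the contraction theorem of Giselsson and Boyd (2017), it gives a linear rate for the Douglas–Rachford variable; see, for example, Lemma 3.3 of Maharramov (2026). That route does not by itself give the bound of Zhou and Pan, whose rate and constants come from an arbitrary feasible point of the LMI. What we add is that the LMI already bounds both errors in the required norm, so no contraction theorem is needed. Tracking the square root of an energy, as we do in the convex case, is also a known device. Liu and Hu (2026) use it for Douglas–Rachford splitting with exact proximal steps and a perturbed state.

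### 1.2. Organization and Contributions of This Paper

Section 2 collects textbook facts, and Sections 3 and 4 state the results. The Appendix contains complete proofs, including proofs of the textbook facts.

- Section 3 proves Theorem 7 of Zhou and Pan (2025), with one of its error terms removed and the other two reduced.
- Section 4 proves their Theorem 9, with both error coefficients reduced by a factor of at least $\sqrt2$. It also determines exactly when the hypothesis of that theorem can be met.

## 2. Preliminaries and Notation

The norm $\|\cdot\|$ is Euclidean. For a pair $\xi=(a,b)\in\mathbb R^p\times\mathbb R^p$ and a symmetric positive definite $2\times2$ matrix $P$, let $\|\xi\|_P^2=\xi^\top(P\otimes I_p)\xi$. We write $\sigma$ for the smallest eigenvalue of $P$ and $\kappa_P$ for its condition number, so that

$$\sqrt\sigma\,\|\xi\|\le\|\xi\|_P\le\sqrt{\sigma\kappa_P}\,\|\xi\|.$$

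Given $\nu\ge0$ and $0\le\mu\le\ell$, define two quadratic forms on pairs:

$$Q_\nu(a,b)=\langle a,b\rangle-\tfrac\nu2\|b\|^2,\qquad R(a,b)=\langle b-\mu a,\ \ell a-b\rangle.$$

Let $H$ be closed, proper and convex, and let $\hat x$ minimize $H(x)+\frac12\|x-y\|^2$. Define the pair

$$J_H(y)=(\hat x,\ y-\hat x).$$

Its components sum to $y$, and $y-\hat x\in\partial H(\hat x)$. We call $x$ an *$\eta$-solution for $(H,y)$* if it attains this minimum to within $\eta$. The following facts are standard; for (c) and (d) see Section 2.1 of Nesterov (2004).

**Lemma 1** *Let $H$ be closed and convex with $\min H=H(0)=0$, and let $b\in\partial H(a)$.*

*(a) $Q_0(J_H(y)-J_H(y'))\ge0$ for all $y,y'$. Also $Q_0(J_H(y))\ge0$ and $\|J_H(y)\|\le\|y\|$.*

*(b) If $H$ is $\mu$-strongly convex, $\mu\ge0$, then every $\eta$-solution $x$ satisfies $(1+\mu)\|x-\hat x\|^2\le2\eta$.*

*(c) $H(a)\le Q_\nu(a,b)$ holds for $\nu=0$, and for $\nu=1/\ell$ if $H$ is $\ell$-smooth.*

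*(d) If $H$ is $\mu$-strongly convex and $\ell$-smooth, then $R(a,b)\ge0$.*

## 3. Inexact ADMM with Strongly Convex Objectives

### 3.1. Inexact ADMM as a Centered Dynamical System

**Assumption 1** *The function $f$ is $m$-strongly convex and $L$-smooth with $0<m\le L<\infty$, and $g$ is closed, proper and convex. The matrix $A$ is invertible and $B$ has full column rank.*

As in Zhou and Pan (2025), fix a primal–dual solution $(x_\star,z_\star,u_\star)$, that is,

$$\rho A^\top u_\star\in\partial f(x_\star),\qquad \rho B^\top u_\star\in\partial g(z_\star),\qquad Ax_\star+Bz_\star=c.\tag{3}$$

We move it to the origin by setting

$$w_k=A(x_k-x_\star),\qquad s_k=B(z_k-z_\star),\qquad v_k=u_k-u_\star,\qquad \xi_k=(s_k,v_k),$$

$$F(Ax)=\frac{f(x_\star+x)-f(x_\star)}\rho-\langle u_\star,Ax\rangle,\qquad G(Bz)=\frac{g(z_\star+z)-g(z_\star)}\rho-\langle u_\star,Bz\rangle,$$

with $G=+\infty$ outside the range of $B$. Our $\xi_k$ is their $\varphi_k-\varphi_\star$.

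By (3), the closed convex functions $F$ and $G$ are nonnegative and vanish at $0$. Put $\widehat m=m/\|A\|^2$ and $\widehat L=L\|A^{-1}\|^2$, using spectral norms. Then $F$ is $\mu$-strongly convex and $\ell$-smooth, where from now on

$$\mu=\widehat m/\rho,\qquad \ell=\widehat L/\rho.$$

Divide the objectives in (2) by $\rho$ and expand the squares. Up to additive constants, the terms containing $u_\star$ are absorbed into $F$ and $G$, and the iteration becomes

$$\begin{aligned}
&w_{k+1}\text{ is an }(\epsilon_{k+1}/\rho)\text{-solution for }(F,\ v_k-s_k), &\quad t_{k+1}&=v_k+(1-\alpha)s_k-\alpha w_{k+1},\\
&s_{k+1}\text{ is a }(\delta_{k+1}/\rho)\text{-solution for }(G,\ t_{k+1}), & v_{k+1}&=t_{k+1}-s_{k+1}.
\end{aligned}\tag{4}$$

We call a triple of pairs $(\xi,\omega,\xi^+)=\big((s,v),(w,\beta),(s^+,v^+)\big)$ *admissible* if

$$w+\beta=v-s,\qquad s^++v^+=v+(1-\alpha)s-\alpha w.\tag{5}$$

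This condition is linear and does not involve $f$ or $g$.

### 3.2. Convergence Analysis via the Triangle Inequality

The hypothesis of the linear bound is LMI (19) of Zhou and Pan (2025). With its blocks grouped, it reads

$$Y_2^\top PY_2-\tau^2Y_0^\top PY_0-\lambda_1Y_1^\top M_1Y_1-\lambda_2Y_2^\top M_2Y_2\preceq0,\tag{6}$$

where

$$Y_0=\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix},\quad Y_1=\begin{bmatrix}-1&1&-1&0\\0&0&1&0\end{bmatrix},\quad Y_2=\begin{bmatrix}1&1-\alpha&\alpha&-1\\0&0&0&1\end{bmatrix},$$

$$M_1=\begin{bmatrix}2\mu\ell&-(\mu+\ell)\\-(\mu+\ell)&2\end{bmatrix},\qquad M_2=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

In their notation, $P=\widehat{\mathbf P}$, $Y_1=[\widehat{\mathbf C}^1\ \widehat{\mathbf D}^1]$ and $Y_2=[\widehat{\mathbf A}\ \widehat{\mathbf B}]=[\widehat{\mathbf C}^2\ \widehat{\mathbf D}^2]$.

The equations (5) say exactly that $Y_0,Y_1,Y_2$, acting blockwise, send $(s,v,\beta,v^+)$ to $\xi,\omega,\xi^+$. The quadratic forms of $M_1$ and $M_2$ are $-2R$ and $-2Q_0$. Hence (6) is the statement that

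$$\|\xi^+\|_P^2+2\lambda_1R(\omega)+2\lambda_2Q_0(\xi^+)\le\tau^2\|\xi\|_P^2\quad\text{for every admissible triple.}\tag{7}$$

An inexact step is a sum of three admissible triples: the exact step, the effect of the error in (2a), and the effect of the error in (2b). Substituting each into (7) gives one term of the next bound.

**Lemma 2** *Let Assumption 1 hold, and let $P\succ0$, $\tau\in(0,1)$ and $\lambda_1,\lambda_2\ge0$ satisfy (6). Then for all $k\ge0$,*

$$\|\xi_{k+1}\|_P\le\tau\|\xi_k\|_P+2\sqrt{\lambda_1(1+\ell)\epsilon_{k+1}/\rho}+2\sqrt{\lambda_2\delta_{k+1}/\rho}.\tag{8}$$

The error terms in (8) do not depend on the state, so the inequality can be iterated directly.

**Theorem 3** *Under the hypotheses of Lemma 2, for all $T\ge1$,*

$$\|\xi_T\|\le\tau^T\Big(\sqrt{\kappa_P}\,\|\xi_0\|+C_1\sum_{k=1}^T\tau^{-k}\sqrt{\epsilon_k}+C_2\sum_{k=1}^T\tau^{-k}\sqrt{\delta_k}\Big),\tag{9}$$

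*where $C_1=2\sqrt{\lambda_1(1+\ell)/(\rho\sigma)}$ and $C_2=2\sqrt{\lambda_2/(\rho\sigma)}$. Moreover, $C_1\le(\widetilde\theta/\sigma)^{1/2}$ and $C_2\le\bar\theta/(\sqrt2\,\sigma)$, where*

$$\widetilde\theta=\frac{4\lambda_1(\rho+\widehat m)\max(3\rho,\ \rho+\widehat m+\widehat L)}{\rho^3},\qquad\bar\theta=2\lambda_2\sqrt{\frac2\rho}.$$

Theorem 7 of Zhou and Pan (2025) is (9) with $(\widetilde\theta/\sigma)^{1/2}+\widehat\theta/(\tau\sigma)$ in place of $C_1$ and $\bar\theta/\sigma$ in place of $C_2$, for a further constant $\widehat\theta\ge0$. It therefore follows from Theorem 3, and the term containing $\widehat\theta$ can be deleted.

**Remark 4** *Avoiding perturbed optimality conditions also avoids a gap. Lemma 3 of Zhou and Pan (2025) writes $u_{k+1}=\gamma_{k+1}+\zeta_{k+1}$, where $\gamma_{k+1}$ is an exact subgradient at the inexact point and $\|\zeta_{k+1}\|^2\le2\delta_{k+1}/\rho$. This can fail. Take $f(x)=x^2/2$, $g(z)=|z|$, $A=B=\rho=1$ and $c=z_0=u_0=0$. The iterates $x_1=0$ and $z_1=h>0$ are allowed with $\delta_1=h+h^2/2$. Then $u_1=-h$ and $\gamma_1=1$, so $\zeta_1^2=1+2\delta_1$. Our proofs show that their two bounds hold nonetheless.*

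## 4. Inexact ADMM with Generally Convex Objectives

**Assumption 2** *The function $f$ is convex and $L$-smooth with $0<L<\infty$, and $g,A,B$ are as in Assumption 1.*

We again fix a solution of (3). Section 3.1 then applies with $\mu=0$. Accuracy is measured by

$$\operatorname{Gap}(x,z)=f(x)+g(z)-f(x_\star)-g(z_\star)-\rho\langle u_\star,Ax+Bz-c\rangle.$$

Since $Ax_\star+Bz_\star=c$, this is the quantity bounded in (28) of Zhou and Pan (2025), and $\operatorname{Gap}(x_k,z_k)=\rho\big(F(w_k)+G(s_k)\big)$.

Put $\nu=1/\ell=\rho/\widehat L$. Their LMI (27) is (6) with $\tau=\lambda_1=\lambda_2=1$ and

$$M_1=\frac12\begin{bmatrix}0&-1\\-1&\nu\end{bmatrix},\qquad M_2=\frac12\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

These matrices have quadratic forms $-Q_\nu$ and $-Q_0$, so the LMI states that

$$\|\xi^+\|_P^2+Q_\nu(\omega)+Q_0(\xi^+)\le\|\xi\|_P^2\quad\text{for every admissible triple.}\tag{10}$$

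For an exact step, the two $Q$ terms dominate $F$ and $G$ by Lemma 1(c). The next lemma bounds the shortfall for an inexact step, and it serves for both subproblems.

**Lemma 5** *Let $H$ and $\nu$ be as in Lemma 1(c), and let $x$ be an $\eta$-solution for $(H,y)$. If $0<\sigma\le\frac12$ and $\|J_H(y)\|\le N\sqrt{2/\sigma}$, then*

$$N^2+H(x)-Q_\nu(x,y-x)\le\Big(N+(1+\nu)\sqrt{\eta/\sigma}\Big)^2.$$

**Theorem 6** *Let Assumption 2 hold, and let $P\succ0$ satisfy (10). For all $T\ge1$, the averages $\bar x_T=\frac1T\sum_{k=1}^Tx_k$ and $\bar z_T=\frac1T\sum_{k=1}^Tz_k$ satisfy*

$$\operatorname{Gap}(\bar x_T,\bar z_T)\le\frac\rho T\Big(\|\xi_0\|_P+\frac{1+\nu}{\sqrt{\rho\sigma}}\sum_{k=1}^T\sqrt{\epsilon_k}+\frac1{\sqrt{\rho\sigma}}\sum_{k=1}^T\sqrt{\delta_k}\Big)^2.\tag{11}$$

Theorem 9 of Zhou and Pan (2025) is (11) with the two coefficients replaced by

$$\sqrt{\frac{2+3\nu}{\rho}}+\frac{\sqrt2\,(1+\nu)}{\sqrt{\rho\sigma}}\qquad\text{and}\qquad\frac{\sqrt2}{\sqrt{\rho\sigma}}.$$

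Both are larger, so their theorem follows.

It remains to say when (10) can be satisfied. Their Theorem 11 asserts that $P=\frac12I_2$ works for every $\alpha$. The next result, which the proofs above do not use, shows that this choice works only for $\alpha=1$ and supplies a replacement. Up to scaling, the replacement is the matrix used for the exact method by Fang et al. (2015).

**Theorem 7** *For any $\nu\ge0$, condition (10) has a solution $P\succ0$ if and only if $0<\alpha<2$. Every solution has $P_{11}=1/(2\alpha)$, and one solution is*

$$P_\alpha=\frac1{2\alpha}\begin{bmatrix}1&1-\alpha\\1-\alpha&1\end{bmatrix},\qquad\text{with}\quad\sigma=\min\Big(\frac12,\ \frac{2-\alpha}{2\alpha}\Big).$$

Thus the rate is $O(1/T)$ for every $\alpha\in(0,2)$ whenever $\sqrt{\epsilon_k}$ and $\sqrt{\delta_k}$ are summable.

**Remark 8** *Smoothness enters the proof of Theorem 6 only through Lemma 1(c). Since $P_\alpha$ satisfies (10) with $\nu=0$, the bound (11) holds with $P=P_\alpha$ and $\nu=0$ for every closed proper convex $f$, provided that $0<\alpha<2$ and (3) has a solution.*

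## 5. Conclusion

The LMIs that certify exact over-relaxed ADMM also control its subproblem errors. Reading them as inequalities on admissible triples gives one-step bounds that can be iterated directly. This proves both convergence theorems of Zhou and Pan (2025) in full, with smaller constants and only elementary convexity.

## Appendix A. Proofs for Strongly Convex Objectives

**Proof of Lemma 2.** Let

$$\hat\omega=(\hat w,\hat\beta)=J_F(v_k-s_k),\qquad e=w_{k+1}-\hat w,\qquad\hat\xi=J_G(t_{k+1}+\alpha e),\qquad\tilde\xi=J_G(t_{k+1}).$$

Thus $\hat\xi$ is the next state if both subproblems are solved exactly, and $\tilde\xi$ is the next state if only the second is. The components of $\xi_{k+1}$ and those of $\tilde\xi$ both sum to $t_{k+1}$, so $\xi_{k+1}-\tilde\xi=(d,-d)$ for some $d$. By Lemma 1(b),

$$(1+\mu)\|e\|^2\le2\epsilon_{k+1}/\rho,\qquad\|d\|^2\le2\delta_{k+1}/\rho.$$

Each of the following triples satisfies (5), so we may substitute it into (7).

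1. For $(\xi_k,\hat\omega,\hat\xi)$, Lemma 1(d) and (a) give $R(\hat\omega)\ge0$ and $Q_0(\hat\xi)\ge0$. Hence
$$\|\hat\xi\|_P^2\le\tau^2\|\xi_k\|_P^2.$$

2. For $(0,(e,-e),\tilde\xi-\hat\xi)$, Lemma 1(a) gives $Q_0(\tilde\xi-\hat\xi)\ge0$. Hence
$$\|\tilde\xi-\hat\xi\|_P^2\le-2\lambda_1R(e,-e)=2\lambda_1(1+\mu)(1+\ell)\|e\|^2\le4\lambda_1(1+\ell)\epsilon_{k+1}/\rho.$$

3. For $(0,0,(d,-d))$, we get
$$\|(d,-d)\|_P^2\le2\lambda_2\|d\|^2\le4\lambda_2\delta_{k+1}/\rho.$$

Since $\xi_{k+1}=\hat\xi+(\tilde\xi-\hat\xi)+(d,-d)$, the triangle inequality gives (8). ∎

**Proof of Theorem 3.** Iterating (8) and dividing by $\sqrt\sigma$ gives (9). For the constants, first note that $\sigma C_1^2=4\lambda_1\rho(\rho+\widehat L)/\rho^3\le\widetilde\theta$. Next, the first inequality in item 3 holds for every $d$, and its left side is at least $2\sigma\|d\|^2$. So $\lambda_2/\sigma\ge1$, and therefore $C_2\le2\lambda_2/(\sigma\sqrt\rho)=\bar\theta/(\sqrt2\,\sigma)$. ∎

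## Appendix B. Proofs for Generally Convex Objectives

**Proof of Lemma 5.** By the definition of an $\eta$-solution and Lemma 1(c),

$$H(x)+\tfrac12\|y-x\|^2\le\eta+Q_\nu(\hat x,y-\hat x)+\tfrac12\|y-\hat x\|^2.$$

Apply the identity $Q_\nu(a,y-a)+\frac12\|y-a\|^2=\frac12\big(\|y\|^2-\|a\|^2-\nu\|y-a\|^2\big)$ at $a=\hat x$ and at $a=x$. This gives

$$H(x)-Q_\nu(x,y-x)\le\eta+\tfrac12\big(\|x\|^2-\|\hat x\|^2\big)+\tfrac\nu2\big(\|y-x\|^2-\|y-\hat x\|^2\big).$$

Both $\|\hat x\|$ and $\|y-\hat x\|$ are at most $N\sqrt{2/\sigma}$, and $\|x-\hat x\|\le\sqrt{2\eta}$ by Lemma 1(b). So each difference in parentheses is at most $4N\sqrt{\eta/\sigma}+2\eta$, and the right side is at most

$$2N(1+\nu)\sqrt{\eta/\sigma}+(2+\nu)\eta.$$

The claim follows because $2+\nu\le(1+\nu)^2/\sigma$. ∎

**Proof of Theorem 6.** The triple $(0,0,(d,-d))$ in (10) gives $2\sigma\|d\|^2\le\|d\|^2$, so $\sigma\le\frac12$.

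Fix $k$, and put $y=v_k-s_k$ and $\omega=(w_{k+1},y-w_{k+1})$. By Lemma 1(a),

$$\|J_F(y)\|\le\|y\|\le\sqrt2\,\|\xi_k\|\le\sqrt{2/\sigma}\,\|\xi_k\|_P.$$

So Lemma 5 applies to $F$ with $N=\|\xi_k\|_P$. If the components of a pair $\xi^+$ sum to $t_{k+1}$, then $(\xi_k,\omega,\xi^+)$ is admissible. Adding (10) to the inequality of Lemma 5 gives, for every such pair,

$$\|\xi^+\|_P^2+Q_0(\xi^+)+F(w_{k+1})\le N_1^2,\qquad N_1=\|\xi_k\|_P+(1+\nu)\sqrt{\frac{\epsilon_{k+1}}{\rho\sigma}}.\tag{12}$$

First take $\xi^+=J_G(t_{k+1})$. All three terms on the left are then nonnegative, so $\|J_G(t_{k+1})\|\le N_1/\sqrt\sigma$. Hence Lemma 5 applies to $G$, with $N=N_1$ and with $0$ in place of $\nu$:

$$N_1^2+G(s_{k+1})-Q_0(\xi_{k+1})\le\Big(N_1+\sqrt{\frac{\delta_{k+1}}{\rho\sigma}}\Big)^2.$$

Now add (12) with $\xi^+=\xi_{k+1}$. Writing $r_k=\big((1+\nu)\sqrt{\epsilon_k}+\sqrt{\delta_k}\big)/\sqrt{\rho\sigma}$, we obtain

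$$\|\xi_{k+1}\|_P^2+F(w_{k+1})+G(s_{k+1})\le\big(\|\xi_k\|_P+r_{k+1}\big)^2.$$

Let $W_k=\|\xi_k\|_P^2+\sum_{j=1}^k\big(F(w_j)+G(s_j)\big)$, which is at least $\|\xi_k\|_P^2$. Then

$$W_{k+1}\le W_k+2r_{k+1}\|\xi_k\|_P+r_{k+1}^2\le\big(\sqrt{W_k}+r_{k+1}\big)^2.$$

Therefore $\sqrt{W_T}\le\|\xi_0\|_P+\sum_{k=1}^Tr_k$. By convexity, $\operatorname{Gap}(\bar x_T,\bar z_T)\le\rho W_T/T$, which proves (11). ∎

**Proof of Theorem 7.** Let $0<\alpha<2$. The eigenvalues of $P_\alpha$ are $\frac12$ and $\frac{2-\alpha}{2\alpha}$, and for every pair,

$$\|(s,v)\|_{P_\alpha}^2+Q_0(s,v)=\frac{\|s+v\|^2}{2\alpha}.$$

For an admissible triple put $r=s+w$, so that $s^++v^+=s+v-\alpha r$ and $\omega=(r-s,v-r)$. Then

$$\|\xi^+\|_{P_\alpha}^2+Q_0(\xi^+)+Q_0(\omega)=\frac{\|s+v-\alpha r\|^2}{2\alpha}+\langle r-s,v-r\rangle=\|\xi\|_{P_\alpha}^2-\Big(1-\frac\alpha2\Big)\|r\|^2.$$

Since $Q_\nu\le Q_0$, condition (10) holds.

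Conversely, let $P\succ0$ satisfy (10). By restricting to multiples of one unit vector, we may work with scalars. Consider the admissible triples

$$\xi=(1,v),\qquad\omega=(v-1,0),\qquad\xi^+=\big(1+(1-\alpha)v-\gamma,\ \gamma\big).$$

The right side of (10) minus the left side is nonnegative and vanishes at $v=\gamma=0$. Its partial derivatives therefore vanish there, which gives

$$P_{12}=(1-\alpha)P_{11},\qquad2P_{11}-2P_{12}=1.$$

In particular, $2\alpha P_{11}=1$. The triple $(0,0,(1,-1))$ gives $P_{11}-2P_{12}+P_{22}\le1$, that is, $P_{22}\le P_{11}$. Positive definiteness now yields

$$(1-\alpha)^2P_{11}^2=P_{12}^2<P_{11}P_{22}\le P_{11}^2,$$

so $0<\alpha<2$. ∎

## Appendix C. Proof of the Standard Facts

**Proof of Lemma 1.** (a) The first claim is the monotonicity of $\partial H$, obtained by adding two subgradient inequalities. The others follow from $J_H(0)=0$ and $\|y\|^2=\|J_H(y)\|^2+2Q_0(J_H(y))$.

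(b) The function $H+\frac12\|\cdot-y\|^2$ is $(1+\mu)$-strongly convex. Its value at $x$ therefore exceeds its minimum by at least $\frac{1+\mu}2\|x-\hat x\|^2$.

(c) The subgradient inequality gives $H(a)+\langle b,\nu b-a\rangle\le H(\nu b)$. Also $H(\nu b)\le\frac\nu2\|b\|^2$. This is trivial for $\nu=0$, and for $\nu=1/\ell$ it follows from smoothness at the minimizer $0$. Combining the two inequalities proves the claim.

(d) Let $K>\ell-\mu$. The function $h=H-\frac\mu2\|\cdot\|^2$ is convex and $K$-smooth, with $\min h=h(0)=0$. Put $r=\nabla h(a)=b-\mu a$. Smoothness and part (c), applied to $h$, give

$$0\le h(a-r/K)\le h(a)-\frac{\|r\|^2}{2K}\le\langle a,r\rangle-\frac{\|r\|^2}K.$$

Thus $\langle r,Ka-r\rangle\ge0$. Letting $K\downarrow\ell-\mu$ gives $R(a,b)\ge0$. ∎
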